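# Payoff-Based Decentralized MARL for Nash Equilibrium in Aggregative Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider learning a Nash equilibrium (NE) in aggregative Markov games, in which an agent's reward is determined by the state, its own action and the sum of the other actions. Each agent sees only the state and its own actions and rewards, so even the aggregate is hidden. We show that a large population of $N$ such agents can learn an $\epsilon$-NE in a number of episodes polylogarithmic in $N$. The rewards need no continuity, monotonicity or potential structure, and the transitions may depend on the joint action in any way. The algorithm rests on two facts: an agent that is sensitive to the aggregate can decode it from its own rewards, and an agent that can move the state can broadcast through it. With $S$ states and horizon $T$, the sample complexity is $S^{\widetilde O(T^4/\epsilon^2)}\,\mathrm{polylog}\,N$, while even a centralized learner needs $S^{\Omega(T^2/\epsilon^2)}$ episodes. For repeated games, and for transitions driven by the aggregate, the bound is polynomial in $\log N$ and all other parameters.

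**Index Terms—** aggregative Markov games, Nash equilibrium, payoff-based learning, MARL, sample complexity

## I. Introduction

In a fishery, a power market or a congested network, many agents act on a common state and learn little beyond their own payoffs. Multi-agent reinforcement learning (MARL) models such systems as Markov games [3]. An algorithm for them should use only local observations, and its cost should grow slowly with the number $N$ of agents.

For Nash equilibrium (NE), this is impossible in general. Even with one state and two actions, a constant-accuracy NE requires $2^{\Omega(N)}$ payoff queries [4] and $2^{\Omega(N)}$ rounds of any uncoupled dynamics [5]. Much of the theory therefore targets coarse correlated equilibrium (CCE), for which V-learning avoids this *curse of multiagents* [6], [7].

Huang, Mu and Chen [1] proposed to exploit the structure of *aggregative Markov games* (AMGs), which have aggregative rewards and unrestricted transitions. They learn an $\epsilon$-CCE in $\widetilde O(SAT^5/\epsilon^2)$ episodes, with $S$ states, $A$ actions and horizon $T$. A sequel [2] uses observed aggregates to sharpen the stage-wise bounds and also treats correlated equilibrium. These rates have the same order as in general Markov games. Decentralized learning of NE is left open in [1].

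Known positive results for NE need more structure or more information. In Markov games, they assume, for example, a potential [7] or approximate symmetry with monotonicity [8]. In repeated games, regret testing uses only payoffs but searches the joint strategy space [9], [10]. Fast payoff-based methods assume that best-reply dynamics converge [11], or reach accuracy about $1/8$ in games with small influences [12]. The dynamics of Kearns and Mansour [13] need smooth rewards and an observed aggregate. Goldberg and Turchetta [14] handle arbitrary two-action anonymous games, but with centralized queries. We therefore ask:

**Can agents that see only the state and their own payoffs learn an NE of an AMG without the curse of multiagents?**

We answer affirmatively for additive aggregates, once $N$ exceeds a polynomial in the other parameters.

- We give a decentralized algorithm that outputs a Markov $\epsilon$-NE in $S^{\widetilde O(T^4/\epsilon^2)}\,\mathrm{polylog}\,N$ episodes, for arbitrary aggregative rewards and arbitrary transitions. The agents know their indices and share a random seed. They have no communication channel and never observe the aggregate.
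- If $T=1$, or if the transitions depend on the actions only through their sum, then $\mathrm{poly}(S,A,T,1/\epsilon,\log N)$ episodes suffice. To our knowledge, a polylogarithmic payoff-based guarantee is new even for repeated two-action anonymous games.
- We show that a centralized learner needs $S^{\Omega(T^2/\epsilon^2)}$ episodes on some instances and $\Omega(\log N)$ on others. For fixed $T$ and $A$, our exponent of $S$ is thus optimal up to a factor $\log(1/\epsilon)$.

**Paper Organization:** Section II fixes the model. Section III gives the algorithm and its guarantees. Section IV discusses an example, and Section V concludes. All proofs are in the Appendix.

## II. Preliminaries

**Aggregative Markov game.** There are $N$ agents and $T$ steps, with at most $S\ge2$ states per step. Episodes start in a fixed state $s^1$ and end in a single terminal state. Every agent has the action set $\mathcal A=\{0,\dots,A-1\}$, where $A\ge2$. A joint action $\boldsymbol a$ has aggregate $d=\sum_j a_j$, and we write $d_{-i}=d-a_i$. At step $t$ and state $s$, agent $i$ receives
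$$r_i^t(s,a_i,d_{-i})\in[0,1],$$
and the next state is drawn from $P^t(\cdot\mid s,\boldsymbol a)$. The functions $r_i^t$ and $P^t$ are arbitrary and unknown.

This is the model of [1] with an additive aggregator and a common action set. Averages and equally spaced effort levels are covered by relabeling. Some restriction on the aggregator is needed, since an injective one makes every game aggregative.

**Policy and value function.** A Markov policy $\pi_i$ assigns a distribution on $\mathcal A$ to each pair $(t,s)$. Under a profile $\pi$, the agents randomize independently. We write $V_i^\pi$ for the expected total reward of agent $i$.

**Definition 2.1 (NE).** A profile $\pi$ is an $\epsilon$-NE if $V_i^{\pi_i',\pi_{-i}}\le V_i^\pi+\epsilon$ for all $i$ and $\pi_i'$.

Against a Markov profile, history-dependent deviations gain no more than Markov ones.

**Decentralized learning.** Agent $i$ observes the states, its own actions and its own rewards, and nothing else. It knows $i,N,S,A,T$ and the target accuracy and confidence. The agents share a random seed that is independent of the game. The seed is used only during learning.

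**Notation.** TV denotes total variation distance. A pure or mixed action is *$\delta$-optimal* for $g\in\mathbb R^{\mathcal A}$ if its value is at least $\max_a g(a)-\delta$. The letter $C$ denotes absolute constants.

## III. Decentralized NE Learning in AMGs

### A. Algorithmic Design Ideas

At each pair $(t,s)$, the agents first find an approximate equilibrium of the immediate rewards, which we call the *anchor*. They then correct it to account for the future.

**Agents that care can listen.** With an observed aggregate, the anchor could be found by bisection. Here nobody is told which half to keep. However, an agent whose reward varies at the current scale can use that variation to measure the aggregate. Other agents may learn nothing, so the search must never ask them to act on its outcome. This is possible because of a dichotomy. If few agents are sensitive, their responses cannot push the aggregate far, and a fixed point lies nearby. If many are sensitive, tiny changes in their mixed actions cancel the current error.

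**Agents that matter can speak.** An agent has a reason to leave the anchor only if it can noticeably change the law of the next state. The number of such agents is bounded independently of $N$. Each of them can send bits to everyone by changing that law.

Several ingredients are borrowed. Smoothing by trembles and its Fourier analysis follow [14], [15], and the search along the aggregate follows [13], [14]. That few agents can influence a public outcome is the theme of [16], [17], and an information-theoretic form appears in [18]. Signaling through play is used in [19], [20]. We also use shared random rounding [21], low-degree influences [22] and layer-by-layer exploration [23]. The main new steps are the decoding of a hidden aggregate from an arbitrary unknown reward, the search in which uninformed agents stay put, and the construction of a broadcast channel from an unknown kernel.

### B. Algorithm Description

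For accuracy $\epsilon$, failure probability $p$ and a large absolute constant $C_0$, set
$$\eta=\frac{\epsilon}{40T},\qquad \kappa=\frac{\eta}{4A},\qquad \zeta=\frac{\eta}{ST^2},\qquad p_0=\frac{p}{5ST},\qquad \Lambda=\frac{T^2\ln S}{\eta^2},$$
$$k=\Big\lceil 6\Lambda+\log_2\frac1\zeta\Big\rceil,\qquad M=\Big\lceil \frac{C_0A\ln N}{\eta p_0}\Big\rceil,\qquad \rho=M^{-18},\qquad \omega=M^{-6}.$$
Algorithms 1 and 2 work at a fixed pair $(t,s)$. Their clock is the number of *visits* to that pair, which is public.

**Plans.** For $b\in\mathcal A$, let $\xi_b$ play $b$ with probability $1-\delta_b$ and a uniform action otherwise. We choose $\delta_b\in[\eta/4,\eta]$ so that all $\xi_b$ have the same variance (Lemma 3.4). Every action then has probability at least $\kappa$. Let $m_b$ be the mean of $\xi_b$, rescaled affinely so that the smallest is $m_{\rm lo}=0$ and the largest is $m_{\rm hi}=1$.

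A *plan* $\boldsymbol b\in\mathcal A^N$ is played by letting each agent $i$ draw from $\xi_{b_i}$. Its *position* is $\mu(\boldsymbol b)=\sum_i m_{b_i}$, and $\mu_B(\boldsymbol b)$ is the same sum over $i\in B$. By Lemma 3.4, agent $i$'s expected reward for action $a$ is essentially a function $G_{i,a}$ of the position.

A *soft plan* $\chi=(\boldsymbol b,\boldsymbol u)$ is a random plan with independent coordinates. Coordinate $i$ is $b_i$ with probability $1-\rho$, hi with probability $\rho u_i$, and lo otherwise. Its position $\mu(\chi)$ is the expected position of a sample. Each agent stores only its own coordinate of any plan or soft plan.

**Stations.** Fix an ordering of the agents. Let $\boldsymbol c^{[n]}$ be the plan $\boldsymbol c$ with its first $n$ agents set to lo. By raising some of them to hi, the agents can play any integer offset in the *window*
$$I_n(\boldsymbol c)=[\mu(\boldsymbol c^{[n]}),\ \mu(\boldsymbol c^{[n]})+n].$$
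These windows are nested in $n$ and contain $\mu(\boldsymbol c)$. Cut $I_n(\boldsymbol c)$ into $M^3$ equal cells. A *station* is a triple $(\boldsymbol c,n,q)$ with $2\le q\le M^3-4$. Its *contrast* for $(i,a)$ is the average of $G_{i,a}$ on cell $q+1$ minus its average on cell $q$.

An agent with a large contrast at a station can *measure* $\mu(\boldsymbol y)-\mu(\boldsymbol c^{[n]})$ for any plan $\boldsymbol y$. From such measurements, the agents called *listeners* below obtain a common *reading* $R(\boldsymbol y)$. Both routines are specified in the proof of Lemma 3.5. They follow a fixed schedule in which all agents take part.

---

**Algorithm 1: Finding the anchor from rewards alone**

1. Let $\mathcal C$ contain the all-lo plan. Whenever a plan $\boldsymbol c$ enters $\mathcal C$, play it so that each agent gets an estimate $\hat G_i(\boldsymbol c)$ of $(G_{i,a}(\mu(\boldsymbol c)))_a$ with accuracy $1/M$. Let $b_i$ maximize the first estimate, let $u_i=1/2$, and put $\chi=(\boldsymbol b,\boldsymbol u)$.
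2. **For** levels $\ell=0,1,\dots$, while $D:=N2^{-\ell}>\sqrt N/M^8$:
   - (a) Sample a plan $\boldsymbol o$ from $\chi$, then draw a fresh ordering from the seed. Let $n_0=\min\{N,\lceil D/\rho^3\rceil\}$ and $n_{j+1}=\lceil n_j/2\rceil$, ending with the first term that is at most $\sqrt N/M^9$.
   - (b) Add the *grid plans* to $\mathcal C$. These are $\boldsymbol o^{[n_0]}$ with the first $h\le n_0$ agents raised to hi, where $h$ is $n_0$ or a nonnegative multiple of $\lfloor D/10\rfloor$.
   - (c) Estimate the contrasts of all stations $(\boldsymbol c,n_j,q)$, $\boldsymbol c\in\mathcal C$, to accuracy $\omega$. An agent is *tuned* to a station if one of its estimates there exceeds $2\omega$ in absolute value. Measure $\boldsymbol o$ at all stations. An agent is a *listener* if, at some station to which it is tuned, its result lies in $[-3n_0,3n_0]$.
   - (d) For each $\boldsymbol c\in\mathcal C$, form soft plans $\chi^+(\boldsymbol c)$ and $\chi^-(\boldsymbol c)$. A non-listener keeps $(b_i,u_i)$ in both. A listener considers the actions that are $6(\ell+1)/M$-optimal for $\hat G_i(\boldsymbol c)$. In $\chi^+$ it takes one with the largest $m_a$, together with $u_i+1/M$. In $\chi^-$ it takes one with the smallest $m_a$, together with $u_i-1/M$. Take readings of $\boldsymbol c$ and $\chi^\pm(\boldsymbol c)$.
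   - (e) Call $\boldsymbol c$ *eligible* if it is a grid plan of this level or $|R(\boldsymbol c)|\le1.5D$. The listeners select the first eligible pair $(\boldsymbol c,\boldsymbol c')$ with
   $$|R(\boldsymbol c)-R(\boldsymbol c')|\le0.12D,\quad R(\chi^+(\boldsymbol c))\ge R(\boldsymbol c)-0.02D,\quad R(\chi^-(\boldsymbol c'))\le R(\boldsymbol c')+0.02D.$$
   - (f) Each agent draws $\vartheta_i$ uniformly from $\{1,\dots,N\}$. For $0\le j\le N$, let $\chi_j$ follow $\chi^+(\boldsymbol c)$ on agents with $\vartheta_i\le j$ and $\chi^-(\boldsymbol c')$ on the rest. By bisection, padded to a fixed number of readings, find $j$ with $|R(\chi_j)-R(\boldsymbol c)|\le0.14D$. Set $\chi\leftarrow\chi_j$.
3. The anchor $x_i^0$ is the law of agent $i$'s action under $\chi$. Play it, and let $g_i\in[0,1]^{\mathcal A}$ estimate agent $i$'s expected rewards to accuracy $\eta$, using multiples of $\eta/2$.

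---

A non-listener's coordinate of $\chi_j$ depends on neither $j$ nor the selected pair. It can therefore carry out step (f) without knowing them.

**Patterns.** A *pattern* $z$ prescribes actions to a set of $|z|$ agents. The pattern $z+(i,a)$ also prescribes $a$ to a further agent $i$. Let $P_z$ be the law of the next state when these agents follow $z$ and all others follow the anchor. In a batch of visits, the *empirical law given $z$* is computed from the visits whose actions agree with $z$, and is uniform if there are none. Put
$$J_{\max}=\lceil kS\kappa^{-k}\zeta^{-2}\rceil,\qquad n_{\rm b}=\big\lceil C\kappa^{-k}\zeta^{-2}\big(S+k\ln(NA)+\ln(J_{\max}/p_0)\big)\big\rceil .$$

---

**Algorithm 2: Recruiting pivotal agents through the state**

1. Play the anchor for a *base batch* of $n_{\rm b}$ visits. Let $\hat P_z$ be its empirical laws. Set $J=\emptyset$.
2. An agent $i\notin J$ is a *candidate* if $\mathrm{TV}(\hat P_{z+(i,a)},\hat P_z)>7\zeta$ for some $a$ and some pattern $z$ on $J$ with $|z|<k$. Each candidate fixes such an $a$ and picks one of $\lceil J_{\max}^3/p_0\rceil$ slots at random.
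3. Each slot is a batch of $n_{\rm b}$ visits. Its owner, if any, plays its action $a$, and everyone else plays the anchor. The members of $J$ then broadcast their actions in the slot. The slot is *busy* if its empirical law given some $z$ on $J$, with $|z|<k$, is more than $3\zeta$ from $\hat P_z$.
4. If no slot is busy, stop. Otherwise the owner of the first busy slot joins $J$, and the first such $z$ becomes its *channel*. It broadcasts its actions in the base batch. Return to step 2.

*To broadcast a bit,* a member uses two batches of visits. In both, the agents in its channel $z$ follow $z$ and the rest follow the anchor, except that the sender plays $a$ throughout the second batch if the bit is 1. Everyone decodes 1 if the two empirical next-state laws are more than $\zeta/2$ apart.

---

Members are identified by their order of joining. For patterns $z$ on $J$, the law $\hat P_z$ is public, and agent $i$ can also compute $\hat P_{z+(i,a)}$.

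**Corrections.** A profile of mixed actions is *admissible* if it is given as
$$x_i=(1-\lambda_i)x_i^0+\lambda_i\nu_i,\qquad \lambda_i\in[0,1],\quad \lambda_i=0\text{ for } i\notin J,\quad \sum_i\lambda_i\le\Lambda,$$
where the $\nu_i$ are mixed actions. Fix $i$. Let $Z$ be the random pattern that includes each $j\ne i$ independently with probability $\lambda_j$, with an action drawn from $\nu_j$. Define $\hat P_i(a;x)=\mathbb E\,\hat P_{Z+(i,a)}$, where the term is replaced by $\hat P_\emptyset$ when $|Z|\ge k$. Set
$$\hat Q_i(a;x)=g_i(a)+\langle\hat P_i(a;x),\hat V_i^{t+1}\rangle .$$
The *estimated regret* of agent $i$ is $\max_a\hat Q_i(a;x)-\sum_ax_i(a)\hat Q_i(a;x)$.

---

**Algorithm 3: Payoff-based NE learning**

1. **For** $t=1,\dots,T$ and each state $s$:
   - Form a public model of the earlier steps. At an explored pair, a controller picks a pattern $z$ on that pair's set $J$, with $|z|\le k$, and the state moves by $\hat P_z$. At an unexplored pair the process halts.
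   - If the best controller reaches $(t,s)$ with probability at least $2T\zeta$, declare $(t,s)$ *explored*. Follow that controller to generate visits, and run Algorithms 1 and 2.
2. Set $\hat V_i^{T+1}=0$. **For** $t=T,\dots,1$ and each state $s$:
   - If $(t,s)$ is unexplored, let every $\pi_i^t(s)$ play 0 and set $\hat V_i^t(s)=0$.
   - Otherwise each $i\in J$ broadcasts $b_i,u_i,g_i$ and $\hat V_i^{t+1}$. Everyone computes the lexicographically first admissible $(\lambda_i,\nu_i)_{i\in J}$ that minimizes the largest estimated regret in $J$. Each agent sets $\pi_i^t(s)=x_i$ and lets $\hat V_i^t(s)$ be $\max_a\hat Q_i(a;x)$, rounded down to a multiple of $\eta$.
3. Agent $i$ outputs $\pi_i$.

---

Whenever no action is specified, the agents play 0.

### C. Theoretical Guarantees

**Theorem 3.1 (Sample complexity of learning NE).** There is an absolute constant $C$ such that the following holds. Let $\epsilon,p\in(0,1)$ and $N\ge(SAT/(\epsilon p))^C$. In every AMG, with probability at least $1-p$, Algorithm 3 outputs an $\epsilon$-NE after at most
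$$S^{\,CT^4\epsilon^{-2}\ln(2AT/\epsilon)}\Big(\frac{\ln N}{p}\Big)^{C}$$
episodes.

**Theorem 3.2 (Polynomial case).** Suppose in addition that $T=1$, or that each $P^t(\cdot\mid s,\boldsymbol a)$ depends on $\boldsymbol a$ only through $d$. Then Algorithm 3 with $k=1$ has the same guarantee after at most $(SAT\ln N/(\epsilon p))^C$ episodes.

**Proposition 3.3 (Lower bounds).** Consider a centralized learner that observes everything and outputs an $\epsilon$-NE with probability at least $2/3$.

1. There is an absolute constant $c>0$ such that, if $T\ge2$, $\epsilon\le c$, $S\ge(T/\epsilon)^{10}$ and $N\ge T^2\epsilon^{-2}\log_2S$, the learner needs $S^{cT^2/\epsilon^2}$ episodes on some AMG.
2. If $S=T=2$ and $\epsilon=0.1$, it needs $\log_2N-1$ episodes on some AMG.

*Proof sketch of Theorem 3.1:*

*Step 1 (One dimension).* Equal-variance trembles make expected rewards depend only on the position of a plan.

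*Step 2 (Anchor).* Listeners agree on positions, while the rewards of non-listeners are locally flat. Each level then halves the distance between the current soft plan and the plans to which it responds.

*Step 3 (Correction).* Algorithm 2 recruits every agent that a small pattern on $J$ can make pivotal. An admissible profile satisfies these agents, and the anchor satisfies all others.

*Step 4 (Conclusion).* Backward induction adds up the errors, and no unilateral deviation is likely to reach an unexplored pair.

*Key Lemmas:* The following statements assume the hypothesis on $N$ in Theorem 3.1. We write $w=c_0\kappa^7\sqrt{N/\ln N}$ for a small absolute constant $c_0>0$.

**Lemma 3.4 (Smoothing).** The numbers $\delta_b$ exist, and the following hold.

(a) There are $(2/w)$-Lipschitz functions $G_{i,a}:[0,N]\to[0,1]$ such that, under every plan $\boldsymbol b$, agent $i$'s expected reward for $a$ is within $2/w$ of $G_{i,a}(\mu(\boldsymbol b))$.

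(b) Under any plan, overriding the actions of $j\le N/3$ agents changes the laws of $d$ and $d_{-i}$ by at most $j/w$ in TV.

At a given level, call a plan in $\mathcal C$ *nearby* if it is a grid plan of that level or its position is within $2D$ of $\mu(\boldsymbol o)$.

**Lemma 3.5 (Listening).** Measurements and readings can be implemented with $M^{O(1)}$ visits each so that, with probability at least $1-p_0/2$, the following hold at every level.

(a) All listeners get the same reading $R(\boldsymbol y)$ of each plan or soft plan $\boldsymbol y$ that is read. It is within $D/100$ of $\mu(\boldsymbol y)-\mu(\boldsymbol o)$ clipped to $[-2n_0,2n_0]$.

(b) If $i$ is not a listener and $\boldsymbol c,\boldsymbol c'$ are nearby, then $\|\hat G_i(\boldsymbol c)-\hat G_i(\boldsymbol c')\|_\infty\le3/M$.

**Lemma 3.6 (Anchor).** Algorithm 1 uses $M^{O(1)}$ visits. With probability at least $1-p_0$, each $x_i^0$ gives every action probability at least $\kappa$ and is $4\eta$-optimal for $g_i$. On the same event, $g_i(a)$ is within $2\eta$ of the expected reward for $a$ whenever fewer than $k$ other agents follow a pattern and the rest follow the anchor.

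**Lemma 3.7 (Recruitment).** With probability at least $1-3p_0$, Algorithm 2 stops with $|J|\le J_{\max}$ and no remaining candidate, all broadcasts are decoded correctly, and $\mathrm{TV}(\hat P_z,P_z)\le\zeta$ whenever $|z|\le k$. Including the broadcasts in Algorithm 3, it uses $(J_{\max}M)^{O(1)}$ visits.

**Lemma 3.8 (Sparse correction).** Suppose each $x_i^0$ is $4\eta$-optimal for $g_i$. For every set $J$ and all functions $v_i$ of the next state with values in $[0,T]$, there is an admissible $x$ such that each $x_i$, $i\in J$, is $8\eta$-optimal for
$$Q_i(a;x)=g_i(a)+\mathbb E[v_i(s')\mid a,x_{-i}].$$

## IV. Example

Consider an $N$-agent variant of the Fishermen Game in [1]. Each boat chooses mild or intensive fishing. Its profit may jump when total effort crosses a quota, and quotas and costs may differ between boats. Suppose also that a few unknown boats work the spawning ground, so that the next stock level depends on their individual actions.

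The rewards are then discontinuous, and the dynamics are not a function of total effort. Theorem 3.1 applies with $S=A=2$. For a fixed horizon and accuracy, the fleet learns an approximate NE in $\mathrm{polylog}\,N$ seasons, with each boat watching only the stock level and its own profit. We report no simulations, because the constants in our analysis are far too large for practical use.

## V. Conclusion

Aggregative rewards remove the curse of multiagents for Nash equilibrium, even when the transitions are arbitrary and the aggregate is unobserved. The rewards and the state together carry all the information that the agents need to coordinate.

The result has limits. It concerns a protocol that all agents follow, and it bounds episodes rather than computation or regret during learning. It requires a large population, and we have not optimized the exponent $C$. It remains open whether the indices and the shared seed can be removed, and where between $T^2$ and $T^4$ the true exponent lies.

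## References

[1] S. Huang, Y. Mu, and G. Chen, "Decentralized MARL for coarse correlated equilibrium in aggregative Markov games," arXiv:2603.27575, 2026.

[2] S. Huang, Y. Mu, G. Chen, and Q. Jia, "Exploiting aggregate feedback for decentralized equilibrium learning in Markov games," arXiv:2611.22762, 2026.

[3] L. S. Shapley, "Stochastic games," *Proc. Natl. Acad. Sci.*, 1953.

[4] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," *FOCS*, 2016; arXiv:1606.04550.

[5] Y. Babichenko and A. Rubinstein, "Communication complexity of approximate Nash equilibria," *STOC*, 2017.

[6] C. Jin, Q. Liu, Y. Wang, and T. Yu, "V-learning: A simple, efficient, decentralized algorithm for multiagent RL," arXiv:2110.14555, 2021.

[7] Z. Song, S. Mei, and Y. Bai, "When can we learn general-sum Markov games with a large number of players sample-efficiently?" arXiv:2110.04184, 2021.

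[8] B. Yardim and N. He, "Exploiting approximate symmetry for efficient multi-agent reinforcement learning," arXiv:2408.15173, 2024.

[9] D. P. Foster and H. P. Young, "Regret testing: Learning to play Nash equilibrium without knowing you have an opponent," *Theoretical Economics*, 2006.

[10] F. Germano and G. Lugosi, "Global Nash convergence of Foster and Young's regret testing," *Games Econ. Behav.*, 2007.

[11] I. A. Kash, E. J. Friedman, and J. Y. Halpern, "Multiagent learning in large anonymous games," arXiv:0903.2282, 2009.

[12] P. W. Goldberg, F. J. Marmolejo-Cossío, and Z. S. Wu, "Logarithmic query complexity for approximate Nash computation in large games," arXiv:1610.08906, 2016.

[13] M. Kearns and Y. Mansour, "Efficient Nash computation in large population games with bounded influence," *UAI*, 2002.

[14] P. W. Goldberg and S. Turchetta, "Query complexity of approximate equilibria in anonymous games," arXiv:1412.6455, 2014.

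[15] Y. Cheng, I. Diakonikolas, and A. Stewart, "Playing anonymous games using simple strategies," *SODA*, 2017.

[16] D. Fudenberg, D. Levine, and W. Pesendorfer, "When are nonanonymous players negligible?" *J. Econ. Theory*, 1998.

[17] N. I. Al-Najjar and R. Smorodinsky, "Pivotal players and the characterization of influence," *J. Econ. Theory*, 2000.

[18] T. Sugaya and A. Wolitzky, "Repeated games with many players," working paper.

[19] Y. Babichenko, "Completely uncoupled dynamics and Nash equilibria," *Games Econ. Behav.*, 2012.

[20] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

[21] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," *STOC*, 2022.

[22] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[23] C. Daskalakis, N. Golowich, and K. Zhang, "The complexity of Markov equilibrium in stochastic games," *COLT*, 2023.

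[24] B. Berger, "The fourth moment method," *SIAM J. Comput.*, 1997.

## Appendix: Proofs for Section III

We take $C_0$ large, so that $w\ge\sqrt N/M^7$ and $\log_2N\le\eta M/100$. By taking the constant in Theorem 3.1 large, we may assume that $N$ exceeds any fixed power of $M$, and that $k\le\eta w$ and $1/w\le\zeta$.

"W.h.p." means with conditional failure probability at most $1/N$, after a union bound over agents and actions. Algorithm 1 involves $M^{O(1)}$ such events, so their total failure probability is below $p_0/4$. We use two facts repeatedly.

- Under any distribution of plans, an agent can estimate its mean reward for $a$ by averaging $r_i\mathbf 1\{a_i=a\}/\xi_{b_i}(a)\in[0,1/\kappa]$. Any accuracy $M^{-O(1)}$ is reached w.h.p. in $M^{O(1)}$ visits. Contrasts are estimated in this way from uniformly random offsets in each cell.
- The position of a sample from a soft plan has variance at most $\rho N$. By Bernstein's inequality, it is w.h.p. within $\sqrt N/(200M^8)\le D/200$ of its mean.

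### A. Proof of Lemma 3.4

Let $v=(A^2-1)/12$. With tremble probability $\delta$, the variance of $\xi_b$ is
$$\delta v+\delta(1-\delta)\big(b-\tfrac{A-1}2\big)^2\in[\delta v,4\delta v].$$
By continuity, some $\delta_b\in[\eta/4,\eta]$ gives variance $\eta v$.

Let $\varphi_b$ be the characteristic function of the centered $\xi_b$. The law $\xi_b$ puts mass at least $1/2$ on $b$ and at least $\kappa$ on a neighbor of $b$. Hence $|\varphi_b(\theta)|^2\le1-\kappa(1-\cos\theta)$, and $|\varphi_b(\theta)|\le e^{-\kappa\theta^2/\pi^2}$ on $[-\pi,\pi]$. Equality of the variances gives $|\varphi_b(\theta)-\varphi_{b'}(\theta)|\le A^3|\theta|^3/3$.

Let $X$ and $X'$ each be an integer plus a sum of $n$ independent variables with laws among the $\xi_b$, where $N/2\le n\le N$. Let $\Delta=|\mathbb EX-\mathbb EX'|$, and let $f$ be the difference of their mass functions. Exchanging the factors one at a time gives
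$$|\hat f(\theta)|\le(\Delta|\theta|+nA^3|\theta|^3)\,e^{-(n-1)\kappa\theta^2/\pi^2}.$$
By Parseval's identity and $A\le1/\kappa$, we get $\|f\|_2\le C\kappa^{-5}(1+\Delta)n^{-3/4}$. By Hoeffding's inequality, each law has mass at most $2/n^2$ farther than $A\sqrt{n\ln n}$ from its mean. The Cauchy–Schwarz inequality on the remaining points gives
$$\mathrm{TV}(X,X')\le C\kappa^{-6}(1+\Delta)\sqrt{\ln N/N}.\tag{1}$$

For two plans, the means of $d_{-i}$ differ by at most $A(1+|\mu(\boldsymbol b)-\mu(\boldsymbol b')|)$. So the laws of $d_{-i}$ are within $(1+|\mu(\boldsymbol b)-\mu(\boldsymbol b')|)/w$ if $c_0$ is small. Define $G_{i,a}(j)$ as the expected reward under the plan in which agents $1,\dots,j$ are hi and the rest are lo, and interpolate linearly. This proves (a).

For (b), condition on the original actions of the overridden agents, and apply (1) to the others with $\Delta\le jA$. ∎

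### B. Proof of Lemma 3.5

Put $\gamma=M^{-112}$, $\alpha_0=M^{-38}$ and $\gamma'=\gamma\alpha_0/2$.

**Step 1: Measurement.** Fix a station $(\boldsymbol c,n,q)$ and a plan $\boldsymbol y$, and let $h=\mu(\boldsymbol y)-\mu(\boldsymbol c^{[n]})$. We show that w.h.p. every agent tuned to this station obtains a value $\hat h$ with
$$|\hat h-h|\le\gamma(n+|h|).\tag{2}$$

Let $\sigma=n/M^3$ be the cell length, so that $\omega\sigma\ge\sqrt N/(2M^{18})$. Let $\mu_0$ be the left end of cell $q$. A tuned agent knows an action whose function $G=G_{i,a}$ has contrast at least $\omega$ in absolute value. With $U_1,U_2$ independent and uniform on $[0,\sigma]$, define
$$\Psi(v)=\mathbb E\,G(\mu_0+U_1+U_2+v).$$
Then
$$\sigma\Psi'(v)=\mathbb E\,[G(\mu_0+\sigma+U_1+v)-G(\mu_0+U_1+v)].$$
The right side equals the contrast at $v=0$ and is $(2/\sigma)$-Lipschitz in $v$. On $|v|\le\omega\sigma/4$, the function $\Psi$ is therefore monotone, with $\omega/(2\sigma)\le|\Psi'|\le1/\sigma$.

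For a public set $B$ of agents and a public $v$ with $|v|\le\omega\sigma/4$, consider the following plan, with $U_1,U_2$ drawn afresh from the seed at each visit.

- The agents in $B$ follow $\boldsymbol y$.
- Among the first $n$ agents, those outside $B$ play hi or lo, with exactly $\lfloor(q-1)\sigma+U_1+U_2+v\rfloor$ playing hi.
- All others follow $\boldsymbol c$.

This is feasible if $B$ contains at most $2\sigma$ of the first $n$ agents. The position is within 1 of $\mu_0+U_1+U_2+v+h_B$, where $h_B=\mu_B(\boldsymbol y)-\mu_B(\boldsymbol c^{[n]})$.

With $B=\emptyset$, the agent estimates $\Psi$ to accuracy $\gamma'\omega/10$ on a grid of spacing $\gamma'\omega\sigma/10$ in $[-\omega\sigma/4,\omega\sigma/4]$. The bias is at most $4/w$, which is negligible at this accuracy. With $v=0$ and a fixed set $B$ satisfying $|h_B|\le\omega\sigma/4$, it estimates $\Psi(h_B)$ equally well. It then picks the grid point with the closest estimate. The value of $\Psi$ there is within $\gamma'\omega/2$ of $\Psi(h_B)$, so this point is within $\gamma'\sigma$ of $h_B$.

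Now use the rates $\alpha=\alpha_0,\alpha_0/2,\dots$, down to the first one below $1/N$. For each rate, draw $\lceil\gamma'^{-2}\rceil$ sets $B$, including each agent independently with probability $\alpha$. Each $h_B$ has mean $\alpha h$ and variance at most $\alpha N\le N/M^{38}$. By Bernstein's inequality, w.h.p. all the sets are feasible, each $h_B$ is within $\omega\sigma/8$ of $\alpha h$, and their average is within $\gamma'\sigma$ of $\alpha h$.

Call $\alpha$ *safe* if $\alpha|h|\le\omega\sigma/8$. At a safe rate, the average $Y_\alpha$ of the decoded values satisfies
$$|Y_\alpha-\alpha h|\le2\gamma'\sigma\le\omega\sigma/64 .$$
The smallest rate is safe. Starting there, the agent privately passes from $\alpha$ to $2\alpha$ as long as $\alpha<\alpha_0$ and $|Y_\alpha|\le\omega\sigma/32$. This rule preserves safety. When it stops, either $\alpha=\alpha_0$ or $\alpha|h|\ge\omega\sigma/64$. The error of $\hat h=Y_\alpha/\alpha$ is thus at most $2\gamma'(\sigma/\alpha_0+64|h|/\omega)$, which gives (2).

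All rates are played at all stations. The schedule is therefore public and takes $M^{O(1)}$ visits.

**Step 2: Readings.** To read a soft plan, first sample a plan from it. This moves the position by at most $D/200$. To read a plan $\boldsymbol y$, put $\Delta=\mu(\boldsymbol y)-\mu(\boldsymbol o)$. By (2), a listener's station satisfies $|\mu(\boldsymbol o)-\mu(\boldsymbol c^{[n]})|\le4n_0$. Subtracting its measurements of $\boldsymbol y$ and $\boldsymbol o$ gives $\Delta$ up to $\gamma(10n_0+|\Delta|)$. After both values are clipped to $[-2n_0,2n_0]$, the error is at most $13\gamma n_0$.

Each listener rounds its result to the nearest point of a grid of spacing $D/200$, whose uniform offset is drawn afresh from the seed. This defines $R(\boldsymbol y)$. The total error is at most $D/200+D/400+13\gamma n_0\le D/100$.

The listeners agree unless a rounding boundary lies within $13\gamma n_0$ of the true clipped value. This has probability at most $5200\gamma n_0/D=O(M^{-58})$. Since $|\mathcal C|\le M^{55}$, there are at most $M^{56}$ readings in all. The probability of any disagreement is therefore $O(M^{-2})\le p_0/4$. This proves (a).

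**Step 3: The top windows.** Each $u_i$ changes by at most $1/M$ per level, so it stays in $[1/4,3/4]$. Hence $\mu(\boldsymbol o)\in[\rho N/5,\,N-\rho N/5]$.

The ordering is drawn after $\boldsymbol o$ and the older plans are fixed. By Hoeffding's inequality for sampling without replacement, w.h.p. the first $n_0$ agents contribute $(n_0/N)\mu(\boldsymbol c)\pm\sqrt{Mn_0}$ to each such plan $\boldsymbol c$. Write $I=I_{n_0}(\boldsymbol o)$. We obtain two properties.

- **(W1)** Either $I=[0,N]$, or $I$ extends at least $\rho n_0/6\ge D/(6\rho^2)$ on both sides of $\mu(\boldsymbol o)$. In particular, $I$ contains the position of every nearby plan.
- **(W2)** For nearby $\boldsymbol c$, the window $I_{n_0}(\boldsymbol c)$ is a translate of $I$ by at most $n_0/M^2$.

For (W2), the shift is zero for grid plans and when $n_0=N$. Otherwise it is at most $2D+2\sqrt{Mn_0}\le n_0/M^2$.

**Step 4: Non-listeners.** Let $\boldsymbol c$ be nearby. By (W2), $|\mu(\boldsymbol o)-\mu(\boldsymbol c^{[n_j]})|\le2n_0$ for all $j$. By (2), an agent tuned to any station of $\boldsymbol c$ is then a listener. So all contrasts of a non-listener at these stations are at most $3\omega$ in absolute value.

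Fix such an agent and $G=G_{i,a}$. In the window $I_{n_j}(\boldsymbol c)$, the averages of $G$ on cells $2,\dots,M^3-3$ lie in an interval of length $3\omega M^3=3/M^3$. Any subinterval of at least half the window consists of whole such cells, apart from a fraction at most $12/M^3$. The averages of $G$ on $I_{n_j}(\boldsymbol c)$ and $I_{n_{j+1}}(\boldsymbol c)$ thus differ by at most $27/M^3$.

The last window contains $\mu(\boldsymbol c)$, and $G$ varies on it by at most $(2/w)\sqrt N/M^9\le2/M^2$. Summing over at most $\log_2N$ windows shows that $G(\mu(\boldsymbol c))$ is within $3/M^2$ of the average on $I_{n_0}(\boldsymbol c)$. By (W2), it is within $4/M^2$ of the average on $I$. The values at two nearby plans therefore differ by at most $8/M^2\le1/M$. Adding the two estimation errors proves (b). ∎

### C. Proof of Lemma 3.6

Put $e_\ell=6\ell/M$. We maintain the following invariant for $\chi=(\boldsymbol b,\boldsymbol u)$ at the start of level $\ell$. There are $\boldsymbol c^1,\boldsymbol c^2\in\mathcal C$ and plans $\boldsymbol b^1,\boldsymbol b^2$ such that:

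- **(I1)** $|\mu(\boldsymbol c^j)-\mu(\chi)|\le D$ for $j=1,2$.
- **(I2)** For every $i$, we have $b_i\in\{b_i^1,b_i^2\}$, and $b_i^j$ is $e_\ell$-optimal for $\hat G_i(\boldsymbol c^j)$.
- **(I3)** Let $F=\{i:\|\hat G_i(\boldsymbol c^1)-\hat G_i(\boldsymbol c^2)\|_\infty>3/M\}$. Then $\mu_F(\boldsymbol b)$ is within $\sqrt{M|F|}$ of a convex combination of $\mu_F(\boldsymbol b^1)$ and $\mu_F(\boldsymbol b^2)$.

At level 0 this holds with $\boldsymbol c^1=\boldsymbol c^2$ the all-lo plan and $\boldsymbol b^1=\boldsymbol b^2=\boldsymbol b$.

Assume the invariant at level $\ell$, and let $H$ be the set of listeners. By Lemma 3.5(a), the plans $\boldsymbol c^1,\boldsymbol c^2$ are eligible, and all eligible plans are nearby. Lemma 3.5(b) and (I2) then give three facts:

- $F\subseteq H$.
- For $i\notin F$, the action $b_i$ is $e_{\ell+1}$-optimal at both $\boldsymbol c^1$ and $\boldsymbol c^2$.
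- For $i\notin H$, the action $b_i$ is $e_{\ell+1}$-optimal at every eligible plan.

**Step 1: A sign change exists.** Call $\boldsymbol c$ *rising* if $\mu(\chi^+(\boldsymbol c))\ge\mu(\boldsymbol c)$, and *falling* if $\mu(\chi^-(\boldsymbol c))\le\mu(\boldsymbol c)$. Every plan in $\mathcal C$ is at least one of the two, because $\mu(\chi^+(\boldsymbol c))\ge\mu(\chi^-(\boldsymbol c))$. We claim that eligible plans of both kinds exist.

*Case 1: $|H|<2DM/\rho$.* Only listeners change their coordinates, so
$$|\mu(\chi^\pm(\boldsymbol c))-\mu(\boldsymbol o)|\le|H|+D\le D/(6\rho^2).$$
By (W1), the grid plan at the left end of $I$ is rising and the one at the right end is falling. If $I=[0,N]$, this is immediate.

*Case 2: $|H|\ge2DM/\rho$.* By (I3), some $j$ has $\mu_F(\boldsymbol b^j)\ge\mu_F(\boldsymbol b)-\sqrt{M|F|}$. In $\chi^+(\boldsymbol c^j)$, an agent in $F$ may choose $b_i^j$, and an agent in $H\setminus F$ may choose $b_i$. Each takes the largest available $m_a$, so
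$$\mu(\chi^+(\boldsymbol c^j))-\mu(\chi)\ \ge\ \frac{\rho|H|}{M}-\sqrt{M|H|}\ \ge\ \frac{\rho|H|}{2M}\ \ge\ D .$$
The middle inequality uses $|H|\ge D\ge4M^3/\rho^2$. By (I1), $\boldsymbol c^j$ is rising. Symmetrically, one of $\boldsymbol c^1,\boldsymbol c^2$ is falling.

**Step 2: The selection succeeds.** By (W1), we can join a rising eligible plan to a falling one through grid plans, moving the position by at most $D/10$ each time. Let $\boldsymbol c$ be the last rising plan in this sequence. Let $\boldsymbol c'$ be its successor, or $\boldsymbol c$ itself if it ends the sequence. Then $\boldsymbol c'$ is falling.

Clipping is monotone and does not affect positions in $I$. By Lemma 3.5(a), this pair passes the three tests in step (e). So some pair is selected, and from now on $(\boldsymbol c,\boldsymbol c')$ denotes that pair.

**Step 3: The bisection succeeds.** Put $\phi(j)=R(\chi_j)-R(\boldsymbol c)$, reusing the readings from step (d) for $j=0,N$. The tests give $\phi(0)\le0.14D$ and $\phi(N)\ge-0.02D$. If neither endpoint is acceptable, then $\phi(0)<-0.14D$ and $\phi(N)>0.14D$. Bisection preserves these two inequalities at its endpoints until it finds an acceptable index.

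W.h.p. no value of $\vartheta_i$ is drawn by more than $M$ agents. Readings at adjacent indices then differ by at most $M+0.02D\le0.03D$, so an acceptable $j$ is found. For this $j$, the reading $R(\chi_j)$ is within $0.26D$ of both $R(\boldsymbol c)$ and $R(\boldsymbol c')$. Since $D\le n_0$, clipping is inactive, and $\mu(\chi_j)$ is within $0.28D\le D/2$ of both positions.

This is (I1) at level $\ell+1$, for the pair $(\boldsymbol c,\boldsymbol c')$. Take as $\boldsymbol b^1,\boldsymbol b^2$ the action parts of $\chi^+(\boldsymbol c)$ and $\chi^-(\boldsymbol c')$. Then (I2) holds by construction for listeners, and by the third fact above for the others. The new set $F$ and these two plans are fixed before the $\vartheta_i$ are drawn. Hoeffding's inequality and a union bound over $j\in\{0,\dots,N\}$ therefore give (I3) w.h.p.

**Step 4: Termination.** After the last level, (I1) holds with $D\le\sqrt N/M^8$. A sample from $\chi$ has expected distance at most $D+\sqrt{\rho N}\le2\sqrt N/M^8$ from each $\mu(\boldsymbol c^j)$. Let $\bar r_i$ be agent $i$'s vector of expected rewards against the anchor. By Lemma 3.4(a),
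$$\|\bar r_i-\hat G_i(\boldsymbol c^j)\|_\infty\le\frac1M+\frac2w+\frac4M\le\frac6M .$$
By (I2), $b_i$ is $(6\log_2N+12)/M$-optimal for $\bar r_i$. The anchor plays $b_i$ with probability at least $1-\eta-\rho$. It is thus $2\eta$-optimal for $\bar r_i$, and $4\eta$-optimal for $g_i$.

The anchor is a mixture of plans. Every action therefore has probability at least $\kappa$, and Lemma 3.4(b) shows that a pattern of size below $k$ changes expected rewards by at most $k/w\le\eta$. There are at most $\log_2N$ levels, each using $M^{O(1)}$ visits. ∎

### D. Proof of Lemma 3.7

**Step 1: Few agents can be pivotal.** Call $i$ *pivotal* if $\mathrm{TV}(P_{z+(i,a)},P_z)>\zeta$ for some $a$ and some pattern $z$ with $|z|<k$.

For each next state $y$, let $f_y(\boldsymbol a)=P^t(y\mid s,\boldsymbol a)$. Let $f_y=\sum_Bf_{y,B}$ be its orthogonal decomposition under the anchor [22, Ch. 8]. Thus $\mathbb E[f_y\mid\boldsymbol a_E]=\sum_{B\subseteq E}f_{y,B}$ for every set $E$ of agents. If $z$ is a pattern on $E$, then $P_{z+(i,a)}(y)-P_z(y)$ is the value of
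$$\sum_{B:\ i\in B\subseteq E\cup\{i\}}f_{y,B}$$
at the point $z+(i,a)$. This point has probability at least $\kappa^k$. For a pivotal $i$, orthogonality and the Cauchy–Schwarz inequality over $y$ give
$$\sum_y\ \sum_{B\ni i,\ |B|\le k}\mathbb Ef_{y,B}^2\ \ge\ 4\kappa^k\zeta^2/S .$$
The left sides sum over $i$ to at most $k\sum_y\mathbb Ef_y^2\le k$. Hence at most $J_{\max}$ agents are pivotal.

**Step 2: Estimates.** There are at most $(NA+1)^k$ patterns of size at most $k$. Each is matched by at least $n_{\rm b}\kappa^k/2$ visits of the base batch, except with probability $e^{-n_{\rm b}\kappa^k/8}$. Given $m$ matches, its TV error exceeds $\zeta$ with probability at most $2^Se^{-2m\zeta^2}$. The same bounds hold in each slot for patterns on $J$. With probability at least $1-p_0$, all these estimates are $\zeta$-accurate during the first $J_{\max}+1$ rounds.

**Step 3: Rounds.** A candidate has a true difference above $5\zeta$, so it is pivotal. There are thus at most $J_{\max}$ candidates. With probability at least $1-p_0$, no two choose the same slot in any of these rounds.

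An empty slot shows differences of at most $2\zeta$, so it is not busy. An owned slot shows a difference above $3\zeta$, so it is busy. Any $z$ that makes it busy has $\mathrm{TV}(P_{z+(i,a)},P_z)>\zeta$. A bit sent on this channel is decoded correctly if both of its batches are $\zeta/4$-accurate.

Every round but the last adds a pivotal agent, and the last round has no candidate. The total number of bits is at most some $L=(J_{\max}M)^{O(1)}$. Batches of length $C\zeta^{-2}(S+\ln(L/p_0))$ make all of them correct with probability at least $1-p_0$. ∎

### E. Proof of Lemma 3.8

Put $\delta=4\eta$ and fix the agents outside $J$ at the anchor. Extend $Q_i(\cdot\,;x)$ linearly to mixed actions. For $i\in J$, let
$$\Delta_i(x)=\max_aQ_i(a;x)-Q_i(x_i^0;x),\qquad \lambda_i(x)=1-\frac{2\delta}{\max\{2\delta,\Delta_i(x)\}}.$$
Map $x$ to the set of profiles with coordinates $(1-\lambda_i(x))x_i^0+\lambda_i(x)\nu_i$, where $\nu_i$ is any mixed maximizer of $Q_i(\cdot\,;x)$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $x$. There, the regret of agent $i$ is $(1-\lambda_i)\Delta_i\le2\delta$.

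It remains to bound $\sum_i\lambda_i$. Generate the actions using independent coins $B_i\sim\mathrm{Bernoulli}(\lambda_i)$, where $B_i=1$ selects $\nu_i$. Suppose $\lambda_i>0$. Then $\Delta_i>2\delta$ and $1-\lambda_i=2\delta/\Delta_i$.

Let $\tau_i$ be the TV distance between the laws of $s'$ given $B_i=1$ and given $B_i=0$. Since $x_i^0$ is $\delta$-optimal for $g_i$, we have $\Delta_i\le\delta+T\tau_i$, and so $\tau_i\ge\Delta_i/(2T)$. Pinsker's inequality bounds the mutual information from below:
$$I(B_i;s')\ \ge\ 2\lambda_i(1-\lambda_i)\tau_i^2\ \ge\ \frac{\lambda_i\delta\Delta_i}{T^2}\ \ge\ \frac{2\lambda_i\delta^2}{T^2}.$$
Independence of the coins gives $\sum_iI(B_i;s')\le I((B_i)_i;s')\le\ln S$. Hence $\sum_i\lambda_i\le T^2\ln S/(2\delta^2)\le\Lambda$. ∎

### F. Proof of Theorems 3.1 and 3.2

**Step 1: Number of episodes.** Suppose the conclusions of Lemmas 3.6 and 3.7 hold at all explored pairs before step $t$. Each transition of the public model is then $\zeta$-accurate. The controller for an explored pair $(t,s)$ reaches it with true probability at least $2T\zeta-T\zeta\ge\zeta$. By the Markov property, each visit supplies a fresh sample.

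By Markov's inequality, $m$ visits take at most $m/(\zeta p_0)$ episodes with probability at least $1-p_0$. A union bound over all pairs shows that everything succeeds with probability at least $1-5STp_0=1-p$, within $(J_{\max}M)^{O(1)}$ episodes. Since $k=O(T^4\epsilon^{-2}\ln S)$ and $J_{\max}=\kappa^{-O(k)}$, this is the bound in Theorem 3.1. We work on this event from now on.

**Step 2: One-step errors.** Fix an explored pair. For any admissible $x$,
$$\Pr(|Z|\ge k)\le\Lambda^k/k!\le(e\Lambda/k)^k\le2^{-k}\le\zeta .$$
The true next-state law under $(a,x_{-i})$ is $\mathbb E\,P_{Z+(i,a)}$. It is therefore within $2\zeta$ of $\hat P_i(a;x)$.

By Lemma 3.8, the selected profile gives each member of $J$ estimated regret at most $8\eta+4\zeta T$. An agent $i\notin J$ is not a candidate. Its laws $\hat P_i(a;x)$ are thus all within $7\zeta$ of one mixture of public laws $\hat P_z$, and its estimated regret is at most $4\eta+14\zeta T$. Both bounds are at most $18\eta$.

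Let
$$W_i^t(s,a)=\mathbb E[r_i^t+\hat V_i^{t+1}(s')\mid s,a,\pi_{-i}].$$
By Lemma 3.6, $|W_i^t(s,a)-\hat Q_i(a;x)|\le2\eta+\zeta+2\zeta T\le5\eta$. Allowing for the rounding of $\hat V$, we get
$$\max_aW_i^t(s,a)\le\hat V_i^t(s)+6\eta,\qquad \sum_a\pi_i^t(a\mid s)W_i^t(s,a)\ge\hat V_i^t(s)-23\eta.\tag{3}$$
The second inequality also holds at unexplored pairs, where $\hat V_i^t(s)=0$.

**Step 3: Unexplored pairs.** Let agent $i$ use any Markov policy $\pi_i'$. By Step 2, its transition law at each explored pair is within $9\zeta$ of a mixture of laws available to the public controller. A given unexplored pair is therefore the first one reached with probability at most $2T\zeta+9T\zeta$. The probability of reaching any unexplored pair is at most $11ST^2\zeta=11\eta$.

**Step 4: Conclusion.** Sum the first inequality in (3) until the first unexplored pair, and bound the later rewards by $T$. Sum the second inequality over all steps. This gives
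$$V_i^{\pi_i',\pi_{-i}}\le\hat V_i^1(s^1)+6T\eta+11T\eta,\qquad V_i^\pi\ge\hat V_i^1(s^1)-23T\eta .$$
The gain from deviating is at most $40T\eta=\epsilon$. This proves Theorem 3.1.

For Theorem 3.2, take $k=1$. Lemma 3.4(b) gives $\mathrm{TV}(P_{(i,a)},P_\emptyset)\le1/w\le\zeta$, so there is no candidate and $J=\emptyset$. Then $Z$ is always empty and $\Pr(|Z|\ge k)=0$. That tail bound was the only use of the size of $k$. All the steps above remain valid, and now $J_{\max}=(SAT/\epsilon)^{O(1)}$. ∎

### G. Proof of Proposition 3.3

We use the following result [4, Corollary 1.9]. For an absolute constant $\epsilon_0\in(0,1)$, every randomized algorithm that finds an $\epsilon_0$-NE of an $n$-player two-action game with payoffs in $[0,1]$ makes $2^{\Omega(n)}$ payoff queries.

**Part 1.** Let $m$ be the largest power of two not exceeding $\epsilon_0^2(T-1)^2/(3\epsilon^2)$. Put $j=\lfloor\frac15\log_2S\rfloor$ and $n=jm\le N$. Polynomials of degree at most three over $\mathbb F_m$ give a family of $m^4$ vectors $h\in\{\pm1\}^m$ with four-wise independent uniform coordinates. Let $\mathcal Y\subset\{\pm1\}^n$ consist of all vectors $(\pm h,\dots,\pm h)$ with $j$ blocks. Then $|\mathcal Y|\le m^42^j\le S$.

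For $v\in\mathbb R^m$ we have $\mathbb E\langle v,h\rangle^2=\|v\|_2^2$ and $\mathbb E\langle v,h\rangle^4\le3\|v\|_2^4$. As in [24], Hölder's inequality gives $\mathbb E|\langle v,h\rangle|\ge\|v\|_2/\sqrt3$. For $v=(v^1,\dots,v^j)\in\mathbb R^n$, it follows that
$$\max_{y\in\mathcal Y}\langle v,y\rangle\ \ge\ \sum_{l}\mathbb E|\langle v^l,h\rangle|\ \ge\ \|v\|_1/\sqrt{3m}.$$
By separation, the convex hull of $\mathcal Y$ contains $(3m)^{-1/2}[-1,1]^n$.

Take any $n$-player two-action game with payoff vector $U(\boldsymbol a)$. Treat all nonzero actions as action 1, and ignore the agents beyond $n$. At step 1, pay nothing and draw a state $y\in\mathcal Y$ with mean $(2U(\boldsymbol a)-\mathbf 1)/\sqrt{3m}$. The state then stays fixed, and agent $i\le n$ receives $(1+y_i)/2$ per step. This is an AMG.

Agent $i$'s value is a constant plus $(T-1)\,\mathbb EU_i/\sqrt{3m}$. The first step of an $\epsilon$-NE is therefore an $\epsilon_0$-NE of $U$. An episode can be simulated with $n$ payoff queries. The learner thus needs $2^{\Omega(n)}=S^{\Omega(T^2/\epsilon^2)}$ episodes.

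**Part 2.** Choose an agent $i^*$ uniformly at random. At step 1, action 0 pays $1/2$ and other actions pay nothing. The next state is good exactly when $i^*$ plays a nonzero action. At step 2, the good state pays everyone 1 and the other state pays nothing.

In a $0.1$-NE, agent $i^*$ plays 0 at step 1 with probability at most $0.2$, and every other agent does so with probability at least $0.8$. The output therefore identifies $i^*$. Each episode reveals at most one bit, so $K$ episodes succeed with probability at most $2^K/N$. Hence $K\ge\log_2(2N/3)\ge\log_2N-1$. ∎
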